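\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\usig}{\underline{\sigma}_N}
\newcommand{\uq}{\underline{q}_N}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Confidence Sets for Group Membership\\ without Group Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence sets that cover the group memberships of all units in a grouped panel model simultaneously. The validity theorem of Dzemski and Okui needs coefficient estimates whose error is much smaller than the distance between groups. We remove this requirement. After a small change to the test, and with coefficients estimated by deconvolution, the confidence set is asymptotically valid uniformly over all values of the group coefficients. Only an upper bound on the number of groups is needed. For the original procedure we find the sharp rate condition and show that regularization is unnecessary. In a Gaussian design with two groups, we prove that coverage based on \emph{kmeans} can tend to zero, and that our set determines an optimal number of memberships up to a constant factor.
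\end{abstract}

\section{Introduction}

Grouped panel models describe unobserved heterogeneity by sorting units into a few latent groups, each with its own regression curve \citep{LinNg,BM,SSP}. The sorting is estimated, so some units may be placed in the wrong group. \citet{DO}, henceforth DO, measure this uncertainty by a confidence set that contains the memberships of all $N$ units with a given probability. They test each possible membership of each unit and apply a Bonferroni correction.

The main result of DO, their Theorem~2, gives asymptotic validity when the coefficients are estimated with an error of at most $r_N$, where
\begin{equation}\label{eq:DO}
r_N\sqrt{T\log N}=o(1\wedge\iota_N\usig).
\end{equation}
Here $T$ is the number of periods, $\iota_N$ is the smallest distance between two groups, and $\usig$ is the smallest noise level of a unit.

This condition is hardest to meet when a confidence set is most needed. With noise levels of order one, memberships are in doubt only if $\iota_N$ is at most of order $\sqrt{\log N/T}$. Condition~\eqref{eq:DO} then asks for $r_N=o(1/T)$, which the parametric rate $(NT)^{-1/2}$ achieves only if $N/T\to\infty$. Moreover, the proofs of the parametric rate on which DO draw assume that no unit is misclassified in the limit or, in a model with intercepts only, that a rapidly vanishing fraction of units is at risk \citep{DO21}. DO leave open the case of weak separation with persistent misclassification.

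In this paper we remove group separation from the theorem. We do so in two steps.

The first step concerns an arbitrary estimator. Theorem~\ref{thm:main} shows that the confidence set of DO is valid as soon as
\begin{equation}\label{eq:new}
r_N\sqrt{\log N}=o\big(\iota_N\wedge\usig/\sqrt T\big).
\end{equation}
When $\usig\asymp1$ and $\iota_N\asymp T^{-1/2}$, this admits an error that is larger than in \eqref{eq:DO} by a factor $\sqrt T$. Neither half of \eqref{eq:new} can be weakened (Theorem~\ref{thm:sharp}). Theorem~\ref{thm:main} also shows that $\iota_N$ may be replaced by a threshold $\tau_N$ chosen by the researcher, provided that the test skips pairs of fitted groups within distance $\tau_N$ of each other.

The second step supplies an estimator that meets the new condition at every separation. It fits a discrete distribution to the deconvolved characteristic function of the unit-wise least-squares estimates, and it classifies no unit. Theorem~\ref{thm:free} shows that the resulting confidence set is valid under primitive conditions, none of which involves the values of the group coefficients. Groups may be arbitrarily close, their number may be overstated, and a positive fraction of units may be misclassified in the limit.

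A change of estimator is needed. With \emph{kmeans}, coverage can tend to zero even if the groups are a diverging number of standard errors apart (Theorem~\ref{thm:kmeans}). Uniform validity also costs little power. In a Gaussian design with two groups, no valid confidence set improves on ours by more than a constant factor in the number of memberships that it determines, or in the number that it leaves open, even if it uses the true coefficients (Theorem~\ref{thm:power}).

Several other assumptions of DO turn out to be unnecessary. They regularize the estimated correlation matrix of the test statistics, and they raise the possibility that validity cannot be proved otherwise. We prove validity for every amount of regularization, including none. We drop their lower bound on the correlations, which fails whenever there are three or more groups and a single regressor with a group-specific coefficient. We also drop stationarity and allow polynomial tails and mixing rates. These gains come from a different method of proof. DO approximate the joint distribution of all test statistics. We bound the rejection probability of each unit separately, with a small \emph{relative} error.

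We know of no later work that weakens \eqref{eq:DO}. \citet{NO} use the sets of DO for inference on unit-specific coefficients, in a regime where misclassification is too rare to bias the group estimates. \citet{AO} allow separation to fail, but they test hypotheses about coefficients conditionally on the estimated groups. For mixture models, \citet{HNA} construct conformal sets for a single label, and \citet{MRRS} control the expected proportion of wrong labels. These guarantees differ from simultaneous coverage of all memberships.

Our estimator builds on known ideas. Finite mixtures can be estimated at a polynomial rate without separation \citep{Chen,HK,WY,DWYZ}, and the nonnegative polynomial in our Lemma~\ref{lem:stable} is a standard device in that literature. Deconvolved characteristic functions are used by \citet{DM} under heteroscedastic noise and by \citet{GN} for Gaussian mixtures. The outward bias of \emph{kmeans} behind Theorem~\ref{thm:kmeans} is computed for coinciding groups in the supplement of \citet{BM}. Relative-error comparisons of Gaussian maxima appear in \citet{ZL}. We need an elementary version in fixed dimension in which the perturbation may depend on the data.

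Section~\ref{sec:model} sets up the model and Section~\ref{sec:cs} describes the procedure. Section~\ref{sec:theory} contains the validity theorems. Section~\ref{sec:ext} treats sharpness, \emph{kmeans} and power, and Section~\ref{sec:concl} discusses what remains open. Proofs are in the appendix.

\section{Model}\label{sec:model}

For units $i=1,\dots,N$ and periods $t=1,\dots,T$, the outcome is
\begin{equation}\label{eq:model}
y_{it}=w_{it}'\theta^w+x_{it}'\theta_{g_i^0}+\sigma_iv_{it}.
\end{equation}
The regressors $x_{it}\in\reals^p$ have group-specific coefficients, and the regressors $w_{it}$ have a common coefficient. We write $z_{it}=(w_{it}',x_{it}')'\in\reals^d$ and $\beta_g=(\theta^{w\prime},\theta_g')'$. The memberships $g_i^0\in\{1,\dots,G_0\}$ and the noise levels $\sigma_i>0$ are unknown and nonrandom.

The vectors $\theta_1,\dots,\theta_{G_0}$ are distinct. The researcher fits $G\ge G_0$ groups, labeled by $\mathbb G=\{1,\dots,G\}$. A model in which some of $G$ groups coincide is the case $G_0<G$. Both $G$ and $d$ are fixed.

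We let $N$ and $T=T(N)$ tend to infinity and consider classes $\mathbb P_N$ of data-generating processes. All parameters may change with $N$. We write $\usig$ and $\iota_N$ for the infima over $\mathbb P_N$ of $\min_i\sigma_i$ and of $\min_{g\ne h}\norm{\theta_g-\theta_h}$. We allow $\iota_N=0$.

\section{Confidence set for group membership}\label{sec:cs}

The first three subsections describe the procedure of DO, with one added threshold. The fourth introduces our estimator.

\subsection{Definition}

Let $\hat\theta^w$ and $\hat\theta_1,\dots,\hat\theta_G$ be estimates of the coefficients, and let $\hat g_i\in\mathbb G$ be any estimate of the membership of unit $i$. Given test statistics $\widehat T_i(k)$ and critical values $\hat c_i(k)$, the unit-wise and joint sets are
\[
\widehat C_i=\{k\in\mathbb G:\widehat T_i(k)\le\hat c_i(k)\}\cup\{\hat g_i\},\qquad
\widehat C_\alpha=\widehat C_1\times\dots\times\widehat C_N .
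\]
A label stands for a fitted regression curve. We therefore represent the true group $g$ by the label $\lambda(g)$ of a fitted vector $\hat\theta_k$ closest to $\theta_g$. The confidence set is \emph{asymptotically valid} at level $1-\alpha\in(0,1)$ if
\begin{equation}\label{eq:valid}
\liminf_{N\to\infty}\inf_{P\in\mathbb P_N}P\big(\lambda(g_i^0)\in\widehat C_i\text{ for all }i\le N\big)\ge1-\alpha .
\end{equation}
If $G=G_0$ and the estimation error is below $\iota_N/2$, then $\lambda$ is the permutation that aligns the labels, and \eqref{eq:valid} is the requirement of DO. In general $\lambda$ may merge groups that nearly coincide. The event in \eqref{eq:valid} always has two consequences. Units with disjoint sets belong to different true groups. The coefficient of each unit $i$ is within the estimation error of $\hat\theta_k$ for some $k\in\widehat C_i$.

\subsection{Test statistic}

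For a vector series $a_1,\dots,a_T$ with average $\bar a$, let
\[
\mathcal H(a_t)=\frac1T\sum_{t,s=1}^TK\Big(\frac{t-s}{\kappa_N}\Big)(a_t-\bar a)(a_s-\bar a)'
\]
be the long-run variance estimator with kernel $K$ and bandwidth $\kappa_N$ \citep{Andrews}. With the residuals $\hat u_{it}(k)=y_{it}-w_{it}'\hat\theta^w-x_{it}'\hat\theta_k$, put
\[
\widehat S_i(k)=\frac1{\sqrt T}\sum_{t=1}^Tx_{it}\hat u_{it}(k),\qquad
\widehat V_i(k)=\mathcal H\big(x_{it}\hat u_{it}(k)\big).
\]
Let $\widehat\Xi_i(k,l,l')=(\hat\theta_l-\hat\theta_k)'\widehat V_i(k)(\hat\theta_{l'}-\hat\theta_k)$. Label $k$ is compared with label $l$ through
\[
\widehat D_i(k,l)=\frac{(\hat\theta_l-\hat\theta_k)'\widehat S_i(k)}{\widehat\Xi_i(k,l,l)^{1/2}}.
\]
This is the $t$-statistic of DO, because their recentered difference of squared residuals equals $\hat u_{it}(k)x_{it}'(\hat\theta_l-\hat\theta_k)$. For a nonrandom threshold $\tau_N\ge0$, we use
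\[
\widehat T_i(k)=\max\big\{\widehat D_i(k,l):l\in\mathbb G,\ \norm{\hat\theta_l-\hat\theta_k}>\tau_N\big\},
\]
with $\max\emptyset=-\infty$. The original procedure has $\tau_N=0$.

The statistic depends on $\hat\theta_l-\hat\theta_k$ only through its direction. When the two vectors are very close, estimation error determines that direction, and it may be correlated with the noise of unit $i$. The threshold discards such comparisons.

\subsection{Critical values}

Let $\widehat\Omega_i(k)$ be the correlation matrix associated with $(\widehat\Xi_i(k,l,l'))_{l,l'}$. The indices run over all labels whose fitted vector differs from $\hat\theta_k$, including those that the threshold discards. For $\epsilon\ge0$ and a correlation matrix $\Omega$, write $\Omega^\epsilon=(\Omega+\epsilon I)/(1+\epsilon)$. The critical value $\hat c_i(k)$ is the $1-\alpha/N$ quantile of
\[
\max_lX_l/R,\qquad\text{where $X\sim N\big(0,\widehat\Omega_i(k)^\epsilon\big)$ and $TR^2\sim\chi^2_{T-1}$ are independent, $R>0$.}
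\]
The number $\epsilon$ may depend on $i$, $k$ and the data in any way. The regularized multivariate-$t$ critical value of DO is one such choice, and $\epsilon=0$ is another. If a statistic or a critical value is undefined, the label is retained.

\subsection{Estimation of the coefficients}\label{sec:est}

Let $\tilde\beta_i$ be the least-squares coefficient of $y_{it}$ on $z_{it}$ in the time series of unit $i$. Put
\[
\widehat Q_i=\frac1T\sum_{t=1}^Tz_{it}z_{it}',\qquad
\widehat\Sigma_i=\widehat Q_i^{-1}\,\mathcal H\big(z_{it}(y_{it}-z_{it}'\tilde\beta_i)\big)\,\widehat Q_i^{-1}.
\]
For $s$ in the unit ball $\mathbb B$ of $\reals^d$, and with $\ii$ the imaginary unit, define
\begin{equation}\label{eq:phihat}
\hat\varphi(s)=\frac1N\sum_{i=1}^N\exp\Big(\ii\sqrt T\,s'\tilde\beta_i+\tfrac12s'\widehat\Sigma_is-\tr\widehat\Sigma_i\Big).
\end{equation}
Units with singular $\widehat Q_i$ are left out of the sum. The vector $\sqrt T\tilde\beta_i$ is approximately normal with mean $\sqrt T\beta_{g_i^0}$, and the quadratic term cancels the effect of its noise on the characteristic function. The trace term gives little weight to noisy units.

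For a floor $\uq>0$, the \emph{deconvolution estimator} is any measurable choice of $(\hat\theta^w,\hat\theta_1,\dots,\hat\theta_G)$ and of weights $\hat q_1,\dots,\hat q_G\ge\uq$ that comes within $1/T$ of the infimum of
\begin{equation}\label{eq:crit}
\bigg(\int_{\mathbb B}\Big|\hat\varphi(s)-\sum_{k=1}^G\hat q_k\exp\big(\ii\sqrt T\,s'\hat\beta_k\big)\Big|^2ds\bigg)^{1/2},\qquad\hat\beta_k=(\hat\theta^{w\prime},\hat\theta_k')'.
\end{equation}
The problem is not convex, but its dimension does not grow with $N$ or $T$. Our default tuning is
\begin{equation}\label{eq:default}
\uq=\frac1{\log N},\qquad\tau_N=\frac1{\sqrt T\log N}.
\end{equation}

\section{Asymptotic validity of the confidence set}\label{sec:theory}

The assumptions below are imposed for all large $N$, all $P\in\mathbb P_N$ and all $i$ and $t$, with one finite constant $C_0$. The exponent $\eta>0$ is fixed in \eqref{eq:eta}. Let
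\[
S_i=\frac1{\sqrt T}\sum_{t=1}^Tz_{it}v_{it},\qquad W_i=\E[S_iS_i'],\qquad Q_i=\E[\widehat Q_i],
\]
and let $V_i$ be the $p\times p$ block of $W_i$ that belongs to $x_{it}$.

\begin{assumption}\label{as:data}
\begin{enumerate}
\item (Orthogonality) $\E[z_{it}v_{it}]=0$.
\item (Full rank) The eigenvalues of $V_i$ are at least $1/C_0$.
\item (Tails) The variable $m_{it}=\norm{z_{it}}+|v_{it}|$ satisfies $\E[m_{it}^8]\le C_0$ and $P(m_{it}>T^\eta)\le C_0/(NT^2)$.
\item (Mixing) The strong mixing coefficients $\alpha_i[j]$ of $(z_{it},v_{it})_{t\le T}$ satisfy $\alpha_i[j]\le C_0j^{-6}$ for $j\ge1$, and $\alpha_i[\lceil T^\eta\rceil]\le C_0/(NT^{3d+3})$.
\item (Panel dimensions) $\log N\le T^\eta$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:kernel}
The kernel is even and Lipschitz, $K(0)=1$, and $|K(x)|\le C_0(1+|x|)^{-\vartheta}$ for some $\vartheta>1$. The bandwidth may depend on the data. It satisfies $T^{\rho_1}\le\kappa_N\le T^{\rho_2}$ for constants $0<\rho_1\le\rho_2<\min\{1/3,1-1/\vartheta\}$.
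\end{assumption}

Under Assumption~\ref{as:kernel} we can fix $\varsigma\in(0,1/2]$ with $\varsigma<\vartheta-1$ and $\rho_2(1+\varsigma)<\varsigma$. We set
\begin{equation}\label{eq:eta}
\eta=\tfrac1{12}\min\{1/12,\ \rho_1,\ \varsigma-\rho_2(1+\varsigma)\}.
\end{equation}
We have not tried to optimize this constant.

\begin{assumption}\label{as:rate}
With probability tending to one uniformly over $\mathbb P_N$, we have $\norm{\hat\theta^w-\theta^w}\le r_N$, and the Hausdorff distance between $\{\hat\theta_1,\dots,\hat\theta_G\}$ and $\{\theta_1,\dots,\theta_{G_0}\}$ is at most $r_N$.
\end{assumption}

All three assumptions follow from those of DO, who require stationarity, exponentially decaying tails and mixing coefficients, polynomial growth of $N$ in $T$, and $\kappa_N\asymp T^\rho$ with $0<\rho<(\vartheta-1)/(3\vartheta-2)$. Under exponential decay, Assumption~\ref{as:data} lets $\log N$ grow like a small power of $T$. Under polynomial growth of $N$, it holds if the tails and mixing coefficients decay at a sufficiently high polynomial rate. It does not restrict dependence between units.

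\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data}--\ref{as:rate} hold, and suppose that
\begin{equation}\label{eq:loc}
r_N\sqrt{T\log N}=o(\usig).
\end{equation}
Suppose also that one of the following conditions holds:
\begin{enumerate}
\item[(a)] $G=G_0$, $\iota_N>0$ and $r_N\sqrt{\log N}=o(\iota_N)$;
\item[(b)] $\tau_N>0$ and $r_N\sqrt{\log N}=o(\tau_N)$.
\end{enumerate}
Then $\widehat C_\alpha$ satisfies \eqref{eq:valid}, for every choice of the regularization $\epsilon\ge0$.
\end{theorem}

Estimation error affects the test in two ways. It shifts the statistic by about $r_N\sqrt T/\sigma_i$, and it turns the direction of a comparison by about $r_N/\iota_N$. The theorem asks that each effect be small relative to $1/\sqrt{\log N}$. In case (b) the threshold bounds the turn by a multiple of $r_N/\tau_N$, whatever the true separation.

Case (a) with $\tau_N=0$ is the procedure of DO under condition \eqref{eq:new}. Their condition \eqref{eq:DO} implies \eqref{eq:new} whenever $\iota_N=O(1)$ and $\usig=O(\sqrt T)$.\footnote{Some such normalization is needed for a comparison, because \eqref{eq:new} is invariant to the unit in which $y_{it}$ is measured and \eqref{eq:DO} is not. As in DO, $G$ may be replaced by a consistent estimate.} For an example, take $\usig\asymp1$, $\iota_N=T^{-1/2+e}$ with $0<e<1/2$, and a $\sqrt{NT}$-consistent estimator. Condition \eqref{eq:DO} requires $T^{1-2e}\log N/N\to0$. Condition \eqref{eq:new} holds automatically.

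\begin{remark}
DO also propose a simpler critical value that applies a Bonferroni correction within units. It is at least as large as $\hat c_i(k)$, so Theorem~\ref{thm:main} covers it too.
\end{remark}

We next replace Assumption~\ref{as:rate} by primitive conditions. Let $\alpha_{ij}$ be the strong mixing coefficient between the $\sigma$-fields generated by $(z_{it},v_{it})_{t\le T}$ and by $(z_{jt},v_{jt})_{t\le T}$.

\begin{assumption}\label{as:prim}
\begin{enumerate}
\item (No collinearity) The eigenvalues of $Q_i$ are at least $1/C_0$.
\item (Group sizes) Each true group has at least $\pi_NN$ members with $\sigma_i\le C_0$.
\item (Cross-sectional dependence) $N^{-2}\sum_{i,j=1}^N\alpha_{ij}\le\chi_N^2$.
\end{enumerate}
\end{assumption}

The remaining units may be arbitrarily noisy, and they may form the majority. For independent units we can take $\chi_N=N^{-1/2}$. For independent clusters of at most $n$ units we can take $\chi_N=(n/N)^{1/2}$.

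\begin{theorem}\label{thm:free}
Let Assumptions~\ref{as:data}, \ref{as:kernel} and \ref{as:prim} hold, and use the deconvolution estimator. Put
\[
\gamma_N=\chi_N+T^{-\eta},\qquad\bar r_N=T^{-1/2}\big(\gamma_N/\uq\big)^{1/(2G)},
\]
and suppose that $\gamma_N=o(\uq)$ and $\uq=o(\pi_N)$. Then Assumption~\ref{as:rate} holds for every sequence $r_N$ with $r_N/\bar r_N\to\infty$. If in addition
\begin{equation}\label{eq:free}
\bar r_N\sqrt{\log N}=o\big(\tau_N\wedge\usig/\sqrt T\big),
\end{equation}
then $\widehat C_\alpha$ satisfies \eqref{eq:valid}. The class $\mathbb P_N$ may contain every $G_0\le G$ and all values of $\theta^w,\theta_1,\dots,\theta_{G_0}$.
\end{theorem}

Under the default tuning \eqref{eq:default}, all rate conditions of the theorem hold if
\[
\pi_N\log N\to\infty,\qquad\usig\ge1/\log N,\qquad\gamma_N(\log N)^{3G+1}\to0 .
\]
The last requirement is automatic for independent units with $N\le T^\delta$ for some fixed $\delta$. Polynomially small group shares and noise levels are also covered, if their exponents are small enough and $\uq$ is lowered accordingly.

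The rate $\bar r_N$ is much slower than $(NT)^{-1/2}$. It suffices because Theorem~\ref{thm:main} asks only for a logarithmic improvement on the rate $T^{-1/2}$ of a single time series.

\section{Extensions}\label{sec:ext}

This section examines how far the preceding results can be improved. We use the following \emph{Gaussian design}. There are $G=G_0=2$ groups, there is no $w_{it}$, all $\sigma_i$ equal one, and the $v_{it}$ are independent standard normal variables. The regressor is either $x_{it}=1$, or $x_{it}=(1,(-1)^t)'$ with $T$ even. We assume $N\le T^\delta$ for a fixed $\delta$, maintain Assumption~\ref{as:kernel}, and let $\hat g_i$ minimize the sum of squared residuals of unit $i$. Assumption~\ref{as:data} then holds. We write
\[
\Delta=\sqrt T\norm{\theta_2-\theta_1},\qquad z(a)=\Phi^{-1}(1-a/N),
\]
where $\Phi$ is the standard normal distribution function.

\subsection{The rate condition cannot be weakened}

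\begin{theorem}\label{thm:sharp}
Let $\tau_N=0$ and fix $M>0$. In each of the cases
\begin{enumerate}
\item[(a)] $r_N\sqrt{2T\log N}=M\usig$ and $r_N\sqrt{\log N}=o(\iota_N)$,
\item[(b)] $r_N\sqrt{2\log N}=M\iota_N$ and $r_N\sqrt{T\log N}=o(\usig)$,
\end{enumerate}
there are a sequence of Gaussian designs and an estimator that satisfies Assumption~\ref{as:rate} along it, such that the upper limit of the coverage probability is at most $\exp(-2\alpha\Phi(M))$.
\end{theorem}

Since $2\Phi(M)>1$, this bound is below $1-\alpha$ for all small $\alpha$. Hence the small $o$ in either half of \eqref{eq:new} cannot be replaced by any positive constant. The estimators in the proof are artificial. They show that \eqref{eq:new} is the best condition on $r_N$ when nothing else is known about the estimator.

\subsection{Failure of \emph{kmeans} under weak separation}

The \emph{kmeans} estimator minimizes the sum of squared residuals jointly over coefficients and memberships.

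\begin{theorem}\label{thm:kmeans}
Consider the Gaussian design with $x_{it}=1$ and two groups of size $N/2$. Suppose that $1\le\Delta^2\le(4-e)\log\log N$ for a fixed $e\in(0,4)$. Compute $\widehat C_\alpha$ from the kmeans estimator with $\tau_N=0$. Then, with probability tending to one, there is no map $\lambda:\{1,2\}\to\{1,2\}$ such that $\lambda(g_i^0)\in\widehat C_i$ for all $i$.
\end{theorem}

Theorem~\ref{thm:free} applies to the same designs. Replacing \emph{kmeans} by our procedure therefore raises the limiting coverage from zero to at least $1-\alpha$.

\subsection{Power}

A set $\mathcal C\subset\{1,2\}^N$ \emph{determines} the membership of unit $i$ if all its elements have the same $i$th entry. Let $n(\mathcal C)$ be the number of memberships that it determines. To exclude procedures that are tailored to one particular partition, we draw the memberships at random.

\begin{theorem}\label{thm:power}
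Consider the Gaussian design with $x_{it}=1$. Let the $g_i^0$ be uniform on $\{1,2\}$, independent of each other and of the errors. Suppose that $1\le\Delta\le(2-e)\sqrt{2\log N}$ for a fixed $e\in(0,1)$, and put $f_N=\Phi(\Delta-z(\alpha))$.
\begin{enumerate}
\item[(a)] With the deconvolution estimator and the tuning \eqref{eq:default},
\[
n(\widehat C_\alpha)=(1+o_p(1))Nf_N,\qquad N-n(\widehat C_\alpha)=(1+o_p(1))N(1-f_N).
\]
\item[(b)] For every $a>0$ there is $M<\infty$ such that every data-dependent set $\mathcal C$, even one that uses $\theta_1$ and $\theta_2$, satisfies
\[
\limsup_{N\to\infty}P\Big((g_i^0)_{i\le N}\in\mathcal C\text{ and }\big[n(\mathcal C)\ge MNf_N\text{ or }N-n(\mathcal C)\le N(1-f_N)/M\big]\Big)\le\exp(-a).
\]
\end{enumerate}
\end{theorem}

A competitor with coverage $1-\alpha$ can thus gain a factor $M$ in either count only with limiting probability at most $\alpha+\exp(-a)$. The term $\alpha$ is unavoidable, since a valid procedure may report an arbitrary singleton with probability $\alpha$. The upper limit on $\Delta$ excludes little. If $\Delta\ge2\sqrt{2\log N}$, a union bound shows that assigning each unit to the nearer true coefficient makes no error with probability tending to one.

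\section{Conclusion}\label{sec:concl}

Simultaneous inference on group memberships does not require separated groups or a consistent classification. It requires coefficient estimates that are slightly more precise than those from a single time series. Deconvolution provides such estimates at every separation, whereas \emph{kmeans} does not.

Our results are asymptotic, the exponents in the error bounds are small, and we have not studied finite-sample performance. We prove optimality only in a homoscedastic design with two groups. Theorem~\ref{thm:free} excludes very small groups and pervasive cross-sectional dependence. Whether useful confidence sets exist in these cases without an assumption like Assumption~\ref{as:rate} remains open.

\appendix
\numberwithin{equation}{section}

\section{Proofs of main results}

\subsection{Notation}

The letter $C$ denotes a finite positive constant that may change from line to line. It depends only on the fixed constants in the assumptions and in the statement being proved. Inequalities are asserted for large $N$. All constants and order symbols are uniform over $i$ and $P\in\mathbb P_N$. For matrices, $\norm{\cdot}$ is the operator norm, and $A^x$ is the closed $x$-neighborhood of a set $A$. We put
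\[
L=\sqrt{\log N},\qquad\omega_T=T^{-5\eta},
\]
so that $\omega_TL^2\to0$. Note that $\eta\le1/144$.

Let $\bar\Phi=1-\Phi$, and let $\phi$ be the standard normal density. The usual bounds on Mills' ratio give $z(a)\sim\sqrt2L$ and
\begin{equation}\label{eq:mills}
\frac{\phi(x)}{\bar\Phi(x)}\le1+x^+,\qquad N\bar\Phi\Big(z(\alpha)-\frac x{z(\alpha)}\Big)\to\alpha\exp(x)\quad\text{locally uniformly in }x.
\end{equation}
The exponential inequality for $\chi^2$ variables gives
\begin{equation}\label{eq:R}
P(|R-1|>\omega_T)\le2\exp(-T\omega_T^2/C)=o(1/N).
\end{equation}

In the Gaussian design, let $\mu_g=\sqrt T\theta_g$, $\hat\mu_k=\sqrt T\hat\theta_k$ and $Y_i=T^{-1/2}\sum_tx_{it}y_{it}$. Since $\widehat Q_i=I_p$, we have $Y_i=\mu_{g_i^0}+Z_i$ with independent $Z_i\sim N(0,I_p)$, and $\hat g_i$ labels the $\hat\mu_k$ closest to $Y_i$. We write $\mathbf e_k$ for the unit vector that points from $\hat\mu_k$ to the other fitted vector. The test \emph{rejects} $k$ for unit $i$ if $\widehat T_i(k)>\hat c_i(k)$.

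\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\alpha'\in(\alpha,1)$. Let $\varrho=\iota_N$ in case (a) and $\varrho=\tau_N$ in case (b). Then
\[
\nu_N=r_N/\varrho+r_N\sqrt T/\usig+\omega_TL\quad\text{satisfies}\quad\nu_NL\to0 .
\]
Let $\mathcal E$ be the event in Assumption~\ref{as:rate}, and take $\mathcal A_i$ and $\Gamma_i$ from Lemma~\ref{lem:approx}. Fix a unit $i$ and write $g=g_i^0$ and $k=\lambda(g)$. Define the nonrandom set
\[
\mathbb H=\{h\le G_0:\norm{\theta_h-\theta_g}\ge\varrho/2\}.
\]
In Steps 1--3 we work on $\mathcal E\cap\mathcal A_i$.

\emph{Step 1: matching fitted and true groups.} We have $\norm{\hat\theta_{\lambda(h)}-\theta_h}\le r_N$ for every $h$. As $r_N=o(\varrho)$, it follows that $\hat\theta_{\lambda(h)}\ne\hat\theta_k$ for $h\in\mathbb H$. Hence every label $\lambda(h)$ with $h\in\mathbb H$ enters $\widehat\Omega_i(k)$.

Conversely, let $l$ enter $\widehat T_i(k)$, and choose $h$ with $\norm{\hat\theta_l-\theta_h}\le r_N$. We claim that $h\in\mathbb H$. In case (b), $\norm{\theta_h-\theta_g}>\tau_N-2r_N\ge\varrho/2$. In case (a), the $G$ balls of radius $r_N$ around the true vectors are disjoint, so each contains exactly one of the $G$ fitted vectors. Then $l\ne k$ forces $h\ne g$, and $\norm{\theta_h-\theta_g}\ge\varrho$.

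If $\mathbb H$ is empty, $k$ is therefore not rejected. Assume from now on that it is not empty. Define the unit vectors
\[
a_h=\frac{V_i^{1/2}(\theta_h-\theta_g)}{\norm{V_i^{1/2}(\theta_h-\theta_g)}},\qquad
u_l=\frac{V_i^{1/2}(\hat\theta_l-\hat\theta_k)}{\norm{V_i^{1/2}(\hat\theta_l-\hat\theta_k)}} .
\]
The eigenvalues of $V_i$ lie in $[1/C,C]$, and nonzero vectors satisfy $\big\lVert x/\norm x-y/\norm y\big\rVert\le2\norm{x-y}/\norm y$. Thus
\begin{equation}\label{eq:dir}
h\in\mathbb H\ \text{ and }\ \norm{\hat\theta_l-\theta_h}\le r_N\quad\Longrightarrow\quad\norm{u_l-a_h}\le C\nu_N .
\end{equation}
Let $Z$ be $V_i^{-1/2}$ times the $x$-block of $\Gamma_i$, so that $Z\sim N(0,I_p)$. Define the nonrandom number $c_i$ by
\[
P\Big(\max_{h\in\mathbb H}a_h'Z>c_i\Big)=\alpha'/N .
\]
This probability lies between $\bar\Phi(c_i)$ and $G\bar\Phi(c_i)$. Hence $c_i\sim\sqrt2L$ and $\exp(-c_i^2)=o(1/N)$.

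\emph{Step 2: the statistic.} We have $\hat u_{it}(k)=\sigma_i(v_{it}-z_{it}'b)$, where $\sigma_ib$ stacks $\hat\theta^w-\theta^w$ and $\hat\theta_k-\theta_g$. By \eqref{eq:loc}, $\norm b\le2r_N/\usig=o(T^{-1/2})$. The vector $\widehat S_i(k)/\sigma_i$ is the $x$-block of $S_i-\sqrt T\widehat Q_ib$. Lemma~\ref{lem:approx} gives
\begin{equation}\label{eq:SV}
\norm{\widehat S_i(k)/\sigma_i-V_i^{1/2}Z}\le C\nu_N,\qquad\norm{\widehat V_i(k)/\sigma_i^2-V_i}\le\omega_T .
\end{equation}
In particular $\widehat V_i(k)$ is positive definite, and $\widehat D_i(k,l)=(u_l'Z+O(\nu_N))(1+O(\omega_T))$. Since $c_i\omega_T\le C\nu_N$,
\begin{equation}\label{eq:stat}
\widehat D_i(k,l)>c_i\quad\Longrightarrow\quad u_l'Z>c_i-C\nu_N .
\end{equation}

\emph{Step 3: the critical value.} Define $\hat a_l$ like $u_l$, with $\widehat V_i(k)$ in place of $V_i$. Then $\widehat\Omega_i(k)$ is the Gram matrix of the $\hat a_l$. The matrix square root is Lipschitz on matrices whose eigenvalues are bounded away from zero. Thus \eqref{eq:dir} and \eqref{eq:SV} give $\norm{\hat a_{\lambda(h)}-a_h}\le C\nu_N$ for $h\in\mathbb H$.

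Let $P^*$ denote probability with the data held fixed. Let $X$ and $R$ be as in the definition of $\hat c_i(k)$, let $Z^*\sim N(0,I_p)$, and put $c_i'=(1+\omega_T)c_i$. By \eqref{eq:R} and Lemma~\ref{lem:reg},
\begin{align*}
P^*\Big(\max_lX_l/R>c_i\Big)&\ge P^*\Big(\max_lX_l>c_i'\Big)-o(1/N)\\
&\ge P^*\Big(\max_{h\in\mathbb H}\hat a_{\lambda(h)}'Z^*>c_i'\Big)-G^2\exp(-c_i^2)-o(1/N).
\end{align*}
Apply Lemma~\ref{lem:cone} to the vectors $\hat a_{\lambda(h)}$, with threshold $c_i'$ and radius $C\nu_N\ge c_i'-c_i$. It yields
\[
\alpha'/N=P^*\Big(\max_{h\in\mathbb H}a_h'Z^*>c_i\Big)\le(1+o(1))\,P^*\Big(\max_{h\in\mathbb H}\hat a_{\lambda(h)}'Z^*>c_i'\Big).
\]
Therefore $P^*(\max_lX_l/R>c_i)\ge(\alpha'-o(1))/N>\alpha/N$, which means that $\hat c_i(k)>c_i$.

\emph{Step 4: conclusion.} Suppose that $\mathcal E\cap\mathcal A_i$ occurs and that $k$ is rejected. By Steps 1--3 there are $h\in\mathbb H$ and a unit vector $u$ with $\norm{u-a_h}\le C\nu_N$ and $u'Z>c_i-C\nu_N$. The existence of such a pair is an event that depends only on $Z$. By Lemma~\ref{lem:cone} its probability is at most $(1+o(1))\alpha'/N$. Summing over units,
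\[
P\big(\lambda(g_i^0)\notin\widehat C_i\text{ for some }i\big)\le P(\mathcal E^c)+\sum_{i=1}^NP(\mathcal A_i^c)+(1+o(1))\alpha'=\alpha'+o(1).
\]
Let $\alpha'$ decrease to $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $\Sigma_i=\sigma_i^2Q_i^{-1}W_iQ_i^{-1}$. The eigenvalues of $Q_i$ lie in $[1/C,C]$, and $1/C\le\tr V_i\le\tr W_i\le C$. Hence $\sigma_i^2/C\le\tr\Sigma_i\le C\sigma_i^2$. For $s\in\mathbb B$ define
\[
X_i(s)=\exp\Big(\ii s'\big(\sqrt T\beta_{g_i^0}+\sigma_iQ_i^{-1}S_i\big)+\tfrac12s'\Sigma_is-\tr\Sigma_i\Big).
\]
This is a function of the data of unit $i$, and $|X_i(s)|\le\exp(-\tr\Sigma_i/2)\le\exp(-\sigma_i^2/C)$.

\emph{Step 1: replacing the summands of $\hat\varphi$.} On the event $\mathcal A_i$ of Lemma~\ref{lem:approx}, $\tilde\beta_i=\beta_{g_i^0}+\sigma_ib$ with $b=\widehat Q_i^{-1}S_i/\sqrt T$. We have $\norm b\le CT^{\eta-1/2}$, and the least-squares residual is $\sigma_i(v_{it}-z_{it}'b)$. The lemma therefore gives
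\[
\norm{\sqrt T(\tilde\beta_i-\beta_{g_i^0})-\sigma_iQ_i^{-1}S_i}\le C\sigma_iT^\eta\omega_T,\qquad\norm{\widehat\Sigma_i-\Sigma_i}\le C\sigma_i^2\omega_T .
\]
For complex $\zeta$ we have $|\exp(\zeta)-1|\le|\zeta|\exp(|\operatorname{Re}\zeta|)$. So on $\mathcal A_i$ the $i$th summand of \eqref{eq:phihat} differs from $X_i(s)$ by at most
\[
C(\sigma_iT^\eta+\sigma_i^2)\,\omega_T\exp\big(C\sigma_i^2\omega_T-\sigma_i^2/C\big)\le CT^{-\eta},
\]
whatever the value of $\sigma_i$. All the $\mathcal A_i$ occur together with probability at least $1-C/T$.

\emph{Step 2: mean and variance.} Replacing $S_i$ by $\Gamma_i$ changes $\E X_i(s)$ by at most
\[
\exp(-\sigma_i^2/C)\big(C\sigma_i\omega_T+2P(\mathcal A_i^c)\big)\le C\omega_T .
\]
Since $\sigma_iQ_i^{-1}\Gamma_i\sim N(0,\Sigma_i)$, the average $N^{-1}\sum_i\E X_i(s)$ is within $C\omega_T$ of
\[
\varphi(s)=\sum_{g=1}^{G_0}q_g\exp\big(\ii\sqrt T\,s'\beta_g\big),\qquad q_g=\frac1N\sum_{i:g_i^0=g}\exp(-\tr\Sigma_i).
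\]
Apply (F1) below to real and imaginary parts. It shows that the variance of $N^{-1}\sum_iX_i(s)$ is at most $CN^{-2}\sum_{i,j}\alpha_{ij}\le C\chi_N^2$. Integrate over $\mathbb B$, and use Markov's inequality and Step~1. With $\norm\cdot_{\mathbb B}$ the norm of $L^2(\mathbb B)$, this gives
\[
\norm{\hat\varphi-\varphi}_{\mathbb B}=O_p(\gamma_N).
\]

\emph{Step 3: the fit.} Assumption~\ref{as:prim} gives $q_g\ge\pi_N/C\ge G\uq$. Hence $\varphi$ is among the functions over which \eqref{eq:crit} is minimized: if $G_0<G$, repeat one true vector and divide its weight equally among the copies. The fitted function $\varphi^*$ thus satisfies
\[
\norm{\varphi^*-\varphi}_{\mathbb B}\le2\norm{\hat\varphi-\varphi}_{\mathbb B}+1/T=O_p(\gamma_N).
\]
Let $D$ be the Hausdorff distance between $\{\hat\beta_k\}$ and $\{\beta_g\}$. Lemma~\ref{lem:stable} gives
\[
\min\{1,\sqrt TD\}^{2G}=O_p(\gamma_N/\uq).
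\]
As $\gamma_N/\uq\to0$, we obtain $D=O_p(\bar r_N)$. Both distances in Assumption~\ref{as:rate} are at most $D$, which proves the first claim. No bound in this argument depends on the values of the coefficients.

Under \eqref{eq:free} we can let $r_N/\bar r_N$ diverge so slowly that \eqref{eq:loc} and condition (b) of Theorem~\ref{thm:main} hold. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix any memberships with both groups nonempty. Let $\tilde Z_i=Z_i$ in group 1 and $\tilde Z_i=-Z_i$ in group 2. These vectors are independent and standard normal.

In both constructions below, $\lambda$ is the identity, Lemma~\ref{lem:gauss} applies, and $\norm{\hat\mu_2-\hat\mu_1}=o(L)$. The equality $\hat g_i=k$ requires $\mathbf e_k'(Y_i-\hat\mu_k)\le\norm{\hat\mu_2-\hat\mu_1}/2$. So, outside an event of vanishing probability, coverage fails whenever $\mathbf e_k'(Y_i-\hat\mu_k)>c$ for some $i$ and $k=g_i^0$, where $c=z(\alpha)+\zeta_N$.

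(a) Take $x_{it}=1$, $\mu_1=0$, $\mu_2=\Delta=L^{1/2}$ and $\sqrt Tr_N=M/(\sqrt2L)$. The rate conditions in (a) hold. Let $\hat\mu_1=-\sqrt Tr_N$ and $\hat\mu_2=\Delta+\sqrt Tr_N$. For $k=g_i^0$ we have $\mathbf e_k(Y_i-\hat\mu_k)=\tilde Z_i+\sqrt Tr_N$. By \eqref{eq:mills}, the coverage probability is at most
\[
\Phi(c-\sqrt Tr_N)^N+o(1)\to\exp(-\alpha\exp(M)).
\]
It remains to note that $\exp(M)\ge1+M\ge2\Phi(M)$.

(b) Take $p=2$, $\Delta=L^{-2}$, $\mu_1=0$, $\mu_2=(\Delta,0)'$ and $\sqrt Tr_N=M\Delta/(\sqrt2L)$. The rate conditions in (b) hold. Define $\psi\in(0,\pi/2)$ by $\tan\psi=M/(\sqrt2L)$, and put $\mathbf e_\pm=(\cos\psi,\pm\sin\psi)'$. Let $\hat\mu_1=0$ and $\hat\mu_2=(\Delta,\pm\sqrt Tr_N)'$, with the sign that maximizes $\max_i\mathbf e_\pm'\tilde Z_i$. For the given design this is a function of the data. With the chosen sign and $k=g_i^0$, we have $\mathbf e_k'(Y_i-\hat\mu_k)\ge\mathbf e_\pm'\tilde Z_i$.

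Let $U=\mathbf e_+'\tilde Z_i$. Given $U$, the second coordinate $\tilde Z_{i2}$ is $N(U\sin\psi,\cos^2\psi)$. By symmetry,
\[
P\Big(\max_\pm\mathbf e_\pm'\tilde Z_i>c\Big)=2P(U>c,\ \tilde Z_{i2}>0)\ge2\bar\Phi(c)\Phi(c\tan\psi)=\frac{2\alpha\Phi(M)+o(1)}N .
\]
Independence across units completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kmeans}]
Center the data so that $\mu_1=-\Delta/2$ and $\mu_2=\Delta/2$. The \emph{kmeans} solution splits the units into nonempty clusters $\{Y_i\le m\}$ and $\{Y_i>m\}$ with means $\hat\mu_1<\hat\mu_2$, where $m=(\hat\mu_1+\hat\mu_2)/2$. Both means are bounded in absolute value by $\max_i|Y_i|=O_p(L)$, so Lemma~\ref{lem:gauss} applies. By symmetry it suffices to argue on the event $m\ge0$.

The mean of the observations above a cutoff does not decrease with the cutoff. Hence, for a standard normal $Z$,
\[
\hat\mu_2\ge\frac{\sum_iY_i^+}{\sum_i\mathbf 1\{Y_i>0\}}=\E|\Delta/2+Z|+O_p(\Delta/\sqrt N)=\Delta/2+B_N+o_p(1/L),
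\]
where
\[
B_N=2\E(Z-\Delta/2)^+\ge2\bar\Phi(\Delta/2+1)\ge(\log N)^{-1/2+e/8-o(1)} .
\]
Thus $B_NL\to\infty$. Also $\hat\mu_1\le N^{-1}\sum_iY_i=O_p(N^{-1/2})$. By \eqref{eq:mills}, the maxima of $Z_i$ and of $-Z_i$ within each true group are all $z(\alpha)+O_p(1/L)$.

The following statements hold with probability tending to one. In each true group, the unit with the smallest $Z_i$ has $Y_i<0\le m$, so $\hat g_i=1$. It also has $\hat\mu_2-Y_i\ge z(\alpha)+B_N+O_p(1/L)$, so label 2 is rejected for it. Both true groups therefore contain a unit with $2\notin\widehat C_i$, and the only remaining candidate is $\lambda(1)=\lambda(2)=1$. But the unit with the largest $Y_i$ has $\hat g_i=2$ and $Y_i-\hat\mu_1\ge z(\alpha)+1/2+O_p(1/L)$, so its set does not contain label 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Center the data so that $\mu_1=-\Delta/2$ and $\mu_2=\Delta/2$. Consider nonrandom $c=z(\alpha)+O(1/L)$, so that $c-\Delta/2\ge L/C$. The count
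\[
m(c)=\#\{i:|Y_i|>c-\Delta/2\}
\]
is binomial with mean $N\Phi(\Delta-c)+N\bar\Phi(c)$. Its complement $N-m(c)$ is binomial with mean $N\Phi(c-\Delta)-N\bar\Phi(c)$. Here $N\bar\Phi(c)=O(1)$, while the two bounds on $\Delta$ give $Nf_N\to\infty$ and $N(1-f_N)\to\infty$.

By \eqref{eq:mills}, moving from $z(\alpha)$ to $c$ changes $\log\Phi(\pm(\Delta-c))$ by at most $CL|c-z(\alpha)|$. Chebyshev's inequality now gives two facts about the ratios
\begin{equation}\label{eq:ratios}
\frac{m(c)}{Nf_N}\qquad\text{and}\qquad\frac{N-m(c)}{N(1-f_N)} .
\end{equation}
With probability tending to one they lie in $[1/M,M]$ for some constant $M$. If $c=z(\alpha)+o(1/L)$, they tend to one in probability.

(a) With probability tending to one, both groups have at least $N/3$ members. Given such memberships, Theorem~\ref{thm:free} applies with $\pi_N=1/3$ and $\chi_N=N^{-1/2}$. After relabeling, it gives $\hat\mu_k=\mu_k+o_p(1/L)$. In particular $\hat\mu_2-\hat\mu_1>\sqrt T\tau_N$ with probability tending to one.

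By Lemma~\ref{lem:gauss}, and up to an error $o(1/L)$ in the cutoffs, label 1 is rejected when $Y_i>z(\alpha)-\Delta/2$, and label 2 is rejected when $-Y_i>z(\alpha)-\Delta/2$. As these cutoffs diverge, a rejected label is not $\hat g_i$. So there is $\zeta_N'=o(1/L)$ such that
\[
m(z(\alpha)+\zeta_N')\le n(\widehat C_\alpha)\le m(z(\alpha)-\zeta_N')
\]
with probability tending to one. The second fact about \eqref{eq:ratios} proves (a).

(b) Take $c=z(a)$, which is $z(\alpha)+O(1/L)$ by \eqref{eq:mills}. By the first fact about \eqref{eq:ratios}, outside an event of vanishing probability each of the two inequalities in (b) implies $n(\mathcal C)\ge m(c)$.

Given the data, the memberships are independent. The more likely membership of unit $i$ is the one indicated by the sign of $Y_i$. Its conditional probability is $1/(1+\exp(-\Delta|Y_i|))$, which increases with $|Y_i|$. If $n(\mathcal C)\ge m(c)$, the conditional probability that $\mathcal C$ contains the true vector is at most the product of the $m(c)$ largest of these numbers. That product is the conditional probability that the sign rule is correct for all units with $|Y_i|>c-\Delta/2$. A given unit has $|Y_i|>c-\Delta/2$ and the wrong sign with probability $\bar\Phi(c)=a/N$. Taking expectations,
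\[
P\big((g_i^0)_{i\le N}\in\mathcal C,\ n(\mathcal C)\ge m(c)\big)\le(1-a/N)^N\le\exp(-a).\qedhere
\]
\end{proof}

\subsection{Supporting lemmas}

Besides Hoeffding's inequality, we use four published results.
\begin{enumerate}
\item[(F1)] \citep[See][]{Davydov}. If the $\sigma$-fields of real variables $X$ and $Y$ have strong mixing coefficient $a$, then $|\operatorname{cov}(X,Y)|\le12a^{1/2}(\E X^4\,\E Y^4)^{1/4}$. If $|X|,|Y|\le1$, then $|\operatorname{cov}(X,Y)|\le4a$.
\item[(F2)] \citep[Theorem 1.1]{Zaitsev}. Let $U$ be a finite sum of independent centered vectors in $\reals^d$, each of norm at most $B$. Let $\Gamma$ be centered normal with the covariance of $U$. Then $P(U\in A)\le P(\Gamma\in A^x)+C_d\exp(-x/(C_dB))$ for all Borel sets $A$ and $x>0$, where $C_d$ depends only on $d$.
\item[(F3)] \citep{Strassen}. If random vectors in $\reals^d$ satisfy $P(U\in A)\le P(\Gamma\in A^x)+y$ for all closed sets $A$, then they can be coupled so that $P(\norm{U-\Gamma}>x)\le y$.
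\item[(F4)] \citep{Plackett}. Let $X\sim N(0,\Omega)$ with a nonsingular correlation matrix. The derivative of $P(\max_lX_l\le c)$ with respect to a correlation $\Omega_{ll'}=r$ is the density of $(X_l,X_{l'})$ at $(c,c)$ times a conditional probability. It therefore lies between $0$ and $\exp(-c^2/(1+r))/(2\pi\sqrt{1-r^2})$.
\end{enumerate}

\begin{lemma}[Perturbed directions]\label{lem:cone}
Let $Z\sim N(0,I_p)$, and let $a_1,\dots,a_m$ be unit vectors, $m\le G$. Let $c\ge2$ and $0<\nu\le1/c$. Let $E_h$ be the event that $u'Z>c-\nu$ for some unit vector $u$ with $\norm{u-a_h}\le\nu$. Then
\[
P\Big(\bigcup_hE_h\Big)\le(1+C\nu c)\,P\Big(\max_ha_h'Z>c\Big),
\]
where $C$ depends only on $p$ and $G$.
\end{lemma}

\begin{proof}
Fix $h$, and let $Z_\perp=Z-(a_h'Z)a_h$, which is independent of $a_h'Z$. For $u$ as in the statement, $u'a_h\in[1/2,1]$ and $u'Z\le(u'a_h)a_h'Z+\nu\norm{Z_\perp}$. Hence $E_h$ implies $a_h'Z>c-\nu(1+2\norm{Z_\perp})$. By \eqref{eq:mills}, $\bar\Phi(c-y)\le\bar\Phi(c)\exp(2cy)$ for $y\ge0$. Conditioning on $Z_\perp$ gives
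\[
P(E_h)\le\bar\Phi(c)\,\E\exp\big(2c\nu(1+2\norm{Z_\perp})\big)\le\bar\Phi(c)(1+C\nu c).
\]
The last step uses $\exp(sx)\le1+s\exp(x)$ for $s=\nu c\in[0,1]$. Since $E_h$ contains $\{a_h'Z>c\}$, the difference of these two events has probability at most $C\nu c\,\bar\Phi(c)$. Sum over $h$ and use $\bar\Phi(c)\le P(\max_ha_h'Z>c)$.
\end{proof}

\begin{lemma}[Regularization]\label{lem:reg}
Let $\Omega$ be any $m\times m$ correlation matrix, and let $X^\epsilon\sim N(0,\Omega^\epsilon)$. For all $\epsilon\ge0$ and $c>0$,
\[
P\Big(\max_lX^\epsilon_l>c\Big)\ge P\Big(\max_lX^0_l>c\Big)-m^2\exp(-c^2).
\]
\end{lemma}

\begin{proof}
The matrix $\Omega^s$ is nonsingular for $s>0$, and $P(\max_lX_l^s\le c)$ is continuous at $s=0$. As $s$ increases, every off-diagonal entry moves monotonically toward zero. By (F4), the positive entries can only lower $P(\max_lX_l^s\le c)$. Each negative entry raises it by at most
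\[
\int_{-1}^0\frac{\exp(-c^2/(1+r))}{2\pi\sqrt{1-r^2}}\,dr\le\tfrac14\exp(-c^2).\qedhere
\]
\end{proof}

\begin{lemma}[Recovering a discrete measure]\label{lem:stable}
Let $F$ and $F^*$ be nonzero positive measures on $\reals^d$. Suppose that each is supported on at most $G$ points and gives mass at least $q$ to each of them. Let $\varphi$ and $\varphi^*$ be their Fourier transforms, and let $D$ be the Hausdorff distance between their supports. Then $q\min\{1,D\}^{2G}\le C\norm{\varphi-\varphi^*}_{\mathbb B}$, where $C$ depends only on $d$ and $G$.
\end{lemma}

\begin{proof}
Take an even, infinitely differentiable probability density $\psi_1$ supported in $\{\norm s\le1/3\}$. Put $\psi_0=\psi_1*\psi_1$ and $f_0(x)=\int\exp(\ii s'x)\psi_0(s)\,ds$. Then $f_0$ is the square of a real function, and $f_0(0)=1$.

By symmetry we may assume that an atom $x_0$ of $F$ has distance $D$ from the support $\{y_l\}$ of $F^*$. Define
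\[
f(x)=f_0(x-x_0)\prod_l\frac{\norm{x-y_l}^2}{1+\norm{x_0-y_l}^2}.
\]
This function is nonnegative and vanishes on the support of $F^*$, and $f(x_0)\ge2^{-G}\min\{1,D\}^{2G}$. Each factor of the product is a quadratic polynomial in $x-x_0$ with coefficients bounded by one. Integration by parts therefore gives $f(x)=\int_{\mathbb B}\exp(\ii s'x)\psi(s)\,ds$, where $\psi(s)$ is $\exp(-\ii s'x_0)$ times a linear combination, with bounded coefficients, of derivatives of $\psi_0$ of order at most $2G$. Hence $\norm\psi_{\mathbb B}\le C$, and
\[
qf(x_0)\le\int f\,d(F-F^*)=\int_{\mathbb B}\psi(s)\big(\varphi(s)-\varphi^*(s)\big)\,ds\le C\norm{\varphi-\varphi^*}_{\mathbb B}.\qedhere
\]
\end{proof}

\begin{lemma}[Decoupling]\label{lem:dec}
Let $U_1,\dots,U_n$, $n\le T$, be random vectors in $\reals^m$ of norm at most $T$. Suppose that they are functions of $(z_{it},v_{it})$ on successive intervals of dates that are at distance at least $\ell$ from each other. Let $U_1^\circ,\dots,U_n^\circ$ be independent with the same marginal distributions. Then, for all Borel sets $A$,
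\[
P\Big(\sum_jU_j\in A\Big)\le P\Big(\sum_jU_j^\circ\in A^{\sqrt m/T}\Big)+3^mT^{3m+1}\alpha_i[\ell].
\]
\end{lemma}

\begin{proof}
Round each $U_j$ to a nearest point $\bar U_j$ of $T^{-2}\mathbb Z^m$. Then $\bar U_j$ takes at most $(3T^3)^m$ values. Let $H=(\bar U_1,\dots,\bar U_{j-1})$. For each value $u$ of $\bar U_j$, separating positive from negative terms gives
\[
\sum_h\big|P(H=h,\bar U_j=u)-P(H=h)P(\bar U_j=u)\big|\le2\alpha_i[\ell].
\]
So the law of $(H,\bar U_j)$ is within $(3T^3)^m\alpha_i[\ell]$ of the product of its two marginals in total variation. By induction, the law of $(\bar U_1,\dots,\bar U_n)$ is within $n(3T^3)^m\alpha_i[\ell]$ of the law of the rounded $U_j^\circ$. Rounding moves each of the two sums by at most $\sqrt m/(2T)$.
\end{proof}

\begin{lemma}[Unit-wise approximations]\label{lem:approx}
Under Assumptions~\ref{as:data} and \ref{as:kernel}, $\norm{W_i}+\norm{Q_i}\le C$. On an extension of the probability space there are vectors $\Gamma_i\sim N(0,W_i)$ and events $\mathcal A_i$ with $P(\mathcal A_i^c)\le C/(NT)$ on which
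\begin{enumerate}
\item[(i)] $\norm{S_i-\Gamma_i}\le\omega_T$ and $\norm{S_i}\le2T^\eta$;
\item[(ii)] $\norm{\widehat Q_i-Q_i}\le\omega_T$;
\item[(iii)] $\norm{\mathcal H(z_{it}(v_{it}-z_{it}'b))-W_i}\le\omega_T$ for all $b$ with $\norm b\le T^{2\eta-1/2}$ and all bandwidths in $[T^{\rho_1},T^{\rho_2}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $i$ and put $\ell=\lceil T^\eta\rceil$. Call an event \emph{negligible} if its probability is at most $C/(NT)$. Since $\log N\le T^\eta$, we have $\exp(-T^{2\eta}/C)\le1/(NT^2)$ for large $N$.

\emph{Step 1: truncation.} Let $\xi_t=z_tv_t$, $J_t=\mathbf 1\{m_t\le T^\eta\}$ and $\xi_t^*=\xi_tJ_t-\E[\xi_tJ_t]$. Then $\norm{\xi_t^*}\le2T^{2\eta}$, and the event that some $J_t$ vanishes is negligible. H\"older's inequality and $\E\xi_t=0$ give
\begin{equation}\label{eq:trunc}
\norm{\E[\xi_tJ_t]}+\norm{\E[z_tz_t'(1-J_t)]}\le CT^{-3/2},\qquad\E\norm{\xi_t-\xi_t^*}^2\le C/T .
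\end{equation}
By (F1),
\begin{equation}\label{eq:cov}
\norm{\E[\xi_t\xi_s']}+\norm{\E[\xi_t^*\xi_s^{*\prime}]}\le C(1+|t-s|)^{-3}.
\end{equation}
This bounds $\norm W$, and the moment condition bounds $\norm Q$. Moreover, $W^*=T^{-1}\sum_{t,s}\E[\xi_t^*\xi_s^{*\prime}]$ satisfies
\[
\norm{W^*-W}\le C\sum_{j\ge0}\min\{T^{-1/2},(1+j)^{-3}\}\le CT^{-1/3}.
\]

\emph{Step 2: proof of (i).} Divide the dates into alternating long blocks of length $\lceil T^{1/4}\rceil$ and short blocks of length $\ell$. The last block may be incomplete. There are at most $2T^{3/4}$ blocks of each kind. The sum of $\xi_t^*/\sqrt T$ over a long block has norm at most $CT^{2\eta-1/4}$. Over a short block it has norm at most $CT^{3\eta-1/2}$. When all $J_t$ equal one, the total over all blocks differs from $S$ by at most $C/T$.

Apply Lemma~\ref{lem:dec} to each kind of block. By Assumption~\ref{as:data}, its error term is at most $C/(NT^2)$. For the short blocks, Hoeffding's inequality in each coordinate shows that their total has norm at most $CT^{4\eta-1/8}$ outside a negligible event. For the long blocks, apply (F2) with $x=T^{-1/8}$. The error term is $C\exp(-T^{1/8-2\eta}/C)\le C/(NT)$. The covariance $W^\circ$ of the resulting normal vector is the part of $W^*$ that comes from pairs of dates in the same long block.

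At lag $j$, at most $CT^{3/4}(\ell+j)$ pairs are not in the same long block. By \eqref{eq:cov} and Step~1, $\norm{W^\circ-W}\le CT^{\eta-1/4}$, and so
\[
\norm{(W^\circ)^{1/2}-W^{1/2}}\le\norm{W^\circ-W}^{1/2}\le CT^{\eta/2-1/8}.
\]
The event that a standard normal vector has norm above $T^\eta/C$ is negligible. Combining these bounds gives, for $\Gamma\sim N(0,W)$ and all closed sets $A$,
\[
P(S\in A)\le P(\Gamma\in A^x)+C/(NT),\qquad x=CT^{4\eta-1/8}\le\omega_T .
\]
Now (F3) provides a coupling. We realize it by drawing $\Gamma$ from its conditional law given $S$. Since $\norm\Gamma\le T^\eta$ outside a negligible event, (i) follows.

\emph{Step 3: averages of products, and proof of (ii).} Let $0\le j<T$. Let $X_t$, $j<t\le T$, be centered real variables bounded by $CT^{4\eta}$, where $X_t$ depends only on the data at dates $t-j$ and $t$. We claim that
\begin{equation}\label{eq:conc}
P\bigg(\Big|\frac1T\sum_{t>j}X_t\Big|>CT^{6\eta}\sqrt{\frac{j+1}T}\bigg)\le\frac C{NT^2}.
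\end{equation}
Divide the indices into blocks of length $j+\ell$, and treat odd and even blocks separately. Blocks of the same parity use data at distance at least $\ell$. Lemma~\ref{lem:dec} with $m=1$ makes their sums independent at a cost of $3T^4\alpha_i[\ell]\le C/(NT^2)$. The squared bounds on the block sums of $X_t/T$ add up to at most $CT^{8\eta}(j+\ell)/T$. By Hoeffding's inequality, the total of the independent versions exceeds $T^{5\eta}\sqrt{(j+\ell)/T}$ in absolute value with probability at most $2\exp(-T^{2\eta}/C)$. As $j+\ell\le\ell(j+1)$, this proves \eqref{eq:conc}.

Apply \eqref{eq:conc} with $j=0$ to the centered entries of $z_tz_t'J_t$, and use \eqref{eq:trunc}. This proves (ii).

\emph{Step 4: proof of (iii).} Apply \eqref{eq:conc} to the centered entries of $\xi_t^*\xi_{t-j}^{*\prime}$. Outside a negligible event, the resulting bounds hold for all $j<T$ at once. Fix a bandwidth $\kappa\in[T^{\rho_1},T^{\rho_2}]$ and let
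\[
\widetilde W=\frac1T\sum_{t,s}K\Big(\frac{t-s}\kappa\Big)\xi_t^*\xi_s^{*\prime}.
\]
Replacing each product by its expectation changes $\widetilde W$ by at most
\[
CT^{6\eta}\sum_{j=0}^{T-1}|K(j/\kappa)|\Big(\frac{j+1}T\Big)^{\varsigma}\le CT^{6\eta}\kappa^{1+\varsigma}T^{-\varsigma}\le CT^{-6\eta}.
\]
Here we used $\varsigma\le1/2$, $\varsigma<\vartheta-1$ and \eqref{eq:eta}. By \eqref{eq:cov} and the Lipschitz property of $K$, the resulting matrix is within $C\sum_j(j/\kappa)(1+j)^{-3}\le C/\kappa$ of $W^*$. Hence $\norm{\widetilde W-W}\le CT^{-6\eta}$.

Finally, suppose that all $J_t$ equal one and that (i) holds. For $\norm b\le T^{2\eta-1/2}$, the demeaned version of the series $z_t(v_t-z_t'b)$ is $\xi_t^*+e_t$, where
\[
e_t=\E[\xi_tJ_t]-S/\sqrt T-(z_tz_t'-\widehat Q)b,\qquad\norm{e_t}\le CT^{4\eta-1/2}.
\]
Since $\sum_j|K(j/\kappa)|\le C\kappa$ and $\kappa\le T^{1/3}$,
\[
\norm{\mathcal H(z_t(v_t-z_t'b))-\widetilde W}\le C\kappa T^{6\eta-1/2}\le CT^{-6\eta}.
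\]
For large $T$ we have $CT^{-6\eta}\le\omega_T$, which proves (iii).
\end{proof}

\begin{lemma}[The test in the Gaussian design]\label{lem:gauss}
In the Gaussian design, suppose that $\max_{k,g}\norm{\hat\mu_k-\mu_g}=O_p(L)$, and that $\norm{\hat\mu_2-\hat\mu_1}>\sqrt T\tau_N$ with probability tending to one. There is a nonrandom sequence $\zeta_N=o(1/L)$ such that, with probability tending to one, the following holds for all $i$ and $k$. Label $k$ is rejected for unit $i$ if $\mathbf e_k'(Y_i-\hat\mu_k)>z(\alpha)+\zeta_N$, and it is not rejected if $\mathbf e_k'(Y_i-\hat\mu_k)\le z(\alpha)-\zeta_N$.
\end{lemma}

\begin{proof}
We have $\widehat S_i(k)=Y_i-\hat\mu_k$. As $L=o(T^{2\eta})$, Lemma~\ref{lem:approx}(iii) gives $\max_{i,k}\norm{\widehat V_i(k)-I_p}\le\omega_T$ with probability tending to one. Then $\widehat T_i(k)=(1+O(\omega_T))\,\mathbf e_k'(Y_i-\hat\mu_k)$.

With two groups, the critical value is the $1-\alpha/N$ quantile $c$ of $X/R$ for a standard normal $X$. By \eqref{eq:R},
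\[
\bar\Phi\big(c(1+\omega_T)\big)-o(1/N)\le\alpha/N\le\bar\Phi\big(c(1-\omega_T)\big)+o(1/N).
\]
Together with \eqref{eq:mills} and $\omega_TL^2\to0$, this gives $c(1+O(\omega_T))=z(\alpha)+o(1/L)$.
\end{proof}

\end{document}
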